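# A 0.953 approximation of Max-Cut on unweighted graphs of degree at most three

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized polynomial time algorithm for Max-Cut on unweighted graphs of maximal degree 3 whose expected approximation ratio is at least $0.953$. For this problem Feige, Karpinski and Langberg obtained the ratio $0.921$, and the best previous ratio was $0.9326$, due to Halperin, Livnat and Zwick. Our algorithm solves a semidefinite program whose vectors correspond to the edges of the graph, rounds them by a random hyperplane, and lets every vertex follow the majority of its edges. For graphs of maximal degree 3 with arbitrary nonnegative edge weights, a variant achieves an expected ratio of at least $0.9415$. Both results extend to Max-2-Lin modulo 2 under the same restrictions. The analysis does not require a computer.

## 1 Introduction

In the Max-Cut problem we are given a graph $G=(V,E)$, and wish to split $V$ into two sides so that as many edges as possible go between them. A randomized algorithm has expected approximation ratio $r$ if on every input the expected size of its cut is at least $r$ times the optimum. Goemans and Williamson [GW95] achieved the ratio $\alpha\simeq0.87856$ by representing the vertices as unit vectors and separating them with a random hyperplane. On general graphs this is best possible under the Unique Games Conjecture [KKMO07].

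Feige, Karpinski and Langberg [FKL02] showed that a bound $\Delta$ on the degrees makes a better ratio possible. They strengthen the semidefinite relaxation, and after rounding they repeatedly move vertices that have most of their neighbors on their own side. For $\Delta=3$ their computer assisted analysis gives $0.921$, and $0.924$ if the graph is regular. Halperin, Livnat and Zwick [HLZ04] refined the local improvement step and reached $0.9326$. As far as we know, this has remained the best ratio for maximal degree three. Ratios above roughly $0.997$ are NP-hard to achieve [BK99].

For large $\Delta$, the gain of $\Omega(1/\Delta^4)$ over $\alpha$ proved in [FKL02] was improved by Florén [Flo16], by Hsieh and Kothari [HK23], and recently by Buhai et al. [BGH+26], who obtain $\Omega(1/(\Delta\log\Delta))$. The last two results allow edge weights. They are asymptotic in $\Delta$, and do not state an explicit ratio for $\Delta=3$.

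Our work concerns $\Delta=3$ only. The main result, Theorem 3.1, is an expected ratio of **0.953 on unweighted graphs of maximal degree three**. Theorem 3.6 gives **0.9415 on graphs of maximal degree three with arbitrary nonnegative weights**, which also exceeds the previous ratio for the unweighted case.

We depart from [FKL02, HLZ04] by assigning vectors to edges rather than to vertices. A random hyperplane then orients every edge. The sources of this orientation are placed on one side of the cut, the sinks on the other, and each remaining vertex costs at most one edge. The probability that a vertex is neither a source nor a sink is proportional to the sum of the three angles between its edge vectors. Thus the loss has a closed form, and there is no sequence of local moves to analyze.

It remains to find vectors for which these angles are small. An optimal cut can be encoded by writing $0$ on the uncut edges and $\pm1$, according to direction, on the others. Relaxing this encoding gives $0.9415$. To reach $0.953$ we use a smoother encoding, in which a cut edge has magnitude $5$ if it touches an uncut edge and magnitude $6$ otherwise. A geometric inequality then reduces the analysis at a vertex to a problem in one variable, which is settled by checking four discriminants.

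Several ingredients come from earlier work. The use of local optimality inside the semidefinite program, and the analysis of pairs of edges with a common endpoint, are from [FKL02]. The closest precedent for our rounding is the selection of local extrema of a Gaussian random eigenvector. It was used by Harangi and Virág [HV15] for independent sets in transitive graphs, and by Csóka, Gerencsér, Harangi and Virág [CGHV15] for induced bipartite subgraphs of 3-regular graphs of large girth. Gamarnik and Li [GL18] completed the latter subgraphs to cuts, losing one edge for each remaining vertex. Those results concern special graphs, whereas we compare with the optimal cut of an arbitrary graph of maximal degree three. Our geometric inequality rests on a variant of a classical inequality of Wolstenholme (see [Len61] for a generalization), for which we include a proof.

In Section 2 we simplify the input graph and describe the rounding procedure. In Section 3 we present the semidefinite programs and prove the two theorems, first for unweighted and then for weighted graphs.

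## 2 Rounding vectors on the edges

It is convenient to work with *signed graphs*. These may have parallel edges and loops, and a loop adds two to the degree. Every edge $e$ has a sign $\sigma_e\in\{\pm1\}$ and a rational weight $w_e\ge0$. The graph is *unweighted* if all weights are 1. An assignment $x\in\{\pm1\}^V$ *satisfies* the edge $e=ij$ if $x_ix_j=\sigma_e$, and *violates* it otherwise. The value of $x$ is the weight of the edges it satisfies, and $Opt(G)$ is the maximal value. This is the Max-2-Lin problem modulo 2, and Max-Cut is the case in which all signs are $-1$.

Call an edge $e$ *heavy* at its endpoint $i$ if $w_e$ exceeds the total weight of the other edges at $i$. A signed graph of maximal degree 3 is *reduced* if it has no loops, no edges of weight zero, and no heavy edges. In particular, an unweighted 3-regular signed graph without loops is reduced.

**Lemma 2.1** *Let $G$ be a signed graph of maximal degree 3. In polynomial time one can find a reduced graph $G'$ and a number $C\ge0$ such that $Opt(G)=Opt(G')+C$, and such that every assignment for $G'$ can be converted in polynomial time into an assignment for $G$ whose value is larger by at least $C$. If $G$ is unweighted, then $G'$ can be taken to be unweighted and 3-regular (possibly empty).*

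**Proof :** It suffices to use steps each of which has the two stated properties. A loop is satisfied by all assignments or by none, so it may be deleted. Isolated vertices and edges of weight zero may be deleted as well.

Suppose that $G$ is unweighted. A vertex of degree one is deleted together with its edge, which can always be satisfied. A vertex of degree two with edges $e,f$ is deleted, and the other endpoints of $e$ and $f$ are joined by an edge of sign $\sigma_e\sigma_f$. If the new edge is satisfied then both $e$ and $f$ can be satisfied, and otherwise exactly one of them is. Both steps have $C=1$. We repeat them, deleting loops and isolated vertices as they appear, until all degrees are 3.

Suppose now that $G$ is weighted and its loops have been deleted. If $e$ is heavy at $i$, let $W$ be the total weight of the other edges at $i$, lower $w_e$ to $W$, and take $C$ to be the decrease. The value of any assignment drops by at most $C$, and by exactly $C$ if it satisfies $e$. An assignment that violates $e$ can be made to satisfy $e$ by flipping $x_i$, and under the new weights this does not decrease its value. Hence the step has both properties.

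Among the available steps we always perform one with the smallest $W$. After it is performed, any available step either involves the new weight of $e$ in its sum, or was available before with the same sum. So the successive values of $W$ never decrease, and no edge is lowered twice. Finally we delete the edges of weight zero. $\square$

An expected ratio $r\le1$ on $G'$ therefore yields the same ratio on $G$. For the rest of this section $G$ is reduced.

**Lemma 2.2** *There is an optimal assignment whose violated edges form a matching.*

**Proof :** Take an optimal assignment that violates as few edges as possible. Suppose that two edges at $i$ are violated. At most one edge at $i$ is satisfied, and it is not heavy. Flipping $x_i$ then does not decrease the value, and it decreases the number of violated edges. This is a contradiction. $\square$

For each edge $e=ij$ fix signs $s_{ie},s_{je}\in\{\pm1\}$ with $s_{ie}s_{je}=\sigma_e$. Thus $x$ satisfies $e$ if and only if $s_{ie}x_i=s_{je}x_j$. Throughout, $\tau=10^{-10}$.

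**Procedure *Round*, applied to vectors $\{v_e\}_{e\in E}$ :**

1. Let $\hat v_e=v_e+\tau b_e$, where the $b_e$ are orthonormal vectors orthogonal to all the given vectors.
2. Choose a standard Gaussian vector $g$ and set $y_e=\mathrm{sign}\langle g,\hat v_e\rangle$. The edge $e$ *recommends* the value $s_{ie}y_e$ to each of its endpoints $i$.
3. Set $x_i$ to be the majority of the values recommended to $i$, breaking ties arbitrarily.

The first step only serves to keep the vectors away from zero. For two distinct edges $e,f$ at $i$, let $\theta^i_{ef}$ be the angle between $s_{ie}\hat v_e$ and $s_{if}\hat v_f$, and let

$$a^i_{ef}=\frac{w_e+w_f-w_h}{2},$$

where $h$ is the third edge at $i$, and $w_h=0$ if there is none. As $G$ is reduced, it has no vertices of degree one, and $a^i_{ef}\ge0$. The two edges at a vertex of degree two have equal weights. Hence for every edge $e$ at $i$,

$$\sum_{f\ni i,\ f\ne e}a^i_{ef}=w_e. \tag{1}$$

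Below, $\sum_{i,\{e,f\}}$ ranges over all vertices $i$ and all unordered pairs of distinct edges at $i$.

**Lemma 2.3** *The expected weight of the edges violated by the output of Round is at most $\sum_{i,\{e,f\}}a^i_{ef}\,\theta^i_{ef}/\pi$.*

**Proof :** If both endpoints of an edge follow its recommendation, the edge is satisfied. So the violated weight is at most the total weight of the rejected recommendations. A vertex $i$ whose recommendations agree rejects none. Otherwise it rejects exactly one, that of an edge $e$ say, and the pairs that disagree at $i$ are exactly the pairs containing $e$. By (1), in both cases the weight rejected at $i$ is the sum of $a^i_{ef}$ over the disagreeing pairs. A random hyperplane separates two nonzero vectors at angle $\theta$ with probability $\theta/\pi$ [GW95], so the pair $\{e,f\}$ disagrees at $i$ with probability $\theta^i_{ef}/\pi$. $\square$

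## 3 Semidefinite programming

Both programs in this section have nonempty bounded feasible regions. To *solve* such a program will mean to find a solution that satisfies each constraint up to an additive $\tau^2$, and whose value is at most $\tau^2$ worse than the optimum. Variables that form probability vectors are required to do so exactly. This can be done in polynomial time by applying the ellipsoid method [GLS88] to the slightly loosened program. As usual, we treat the factorization of the Gram matrix and the sampling of $g$ as exact. The margins in both theorems absorb the resulting rounding errors.

### 3.1 Max-Cut on unweighted graphs of maximal degree 3

Let $G$ be an unweighted 3-regular signed graph without loops, with $n>0$ vertices and $m=3n/2$ edges. For three vectors $z=(z_1,z_2,z_3)$ define

$$N(z)=\|z_1\|^2+\|z_2\|^2+\|z_3\|^2,\qquad D(z)=\|z_1-z_2\|^2+\|z_2-z_3\|^2+\|z_3-z_1\|^2 .$$

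If the vectors are nonzero, let $\Theta(z)$ be the sum of the three angles between them. Given vectors $\{v_e\}$ and a vertex $i$ with edges $e,f,h$, write

$$u^i=(s_{ie}v_e,\ s_{if}v_f,\ s_{ih}v_h),\qquad \hat u^i=(s_{ie}\hat v_e,\ s_{if}\hat v_f,\ s_{ih}\hat v_h).$$

Here all $a^i_{ef}$ equal $1/2$, so Lemma 2.3 states that

$$E[\text{number of violated edges}]\le\sum_{i\in V}\frac{\Theta(\hat u^i)}{2\pi}. \tag{2}$$

**The semidefinite program :**
Fix $\eta=0.0468$. We use five *types* of vertices. Each type $t$ has a triple of numbers, the values $N_t,D_t$ of $N,D$ on this triple, and a *price* $c_t$.

| type $t$ | triple | $N_t$ | $D_t$ | $c_t$ |
|---|---|---|---|---|
| $*$ | $(0,5,5)$ | 50 | 50 | $1$ |
| $0$ | $(6,6,6)$ | 108 | 0 | $3\eta$ |
| $1$ | $(5,6,6)$ | 97 | 2 | $4\eta$ |
| $2$ | $(5,5,6)$ | 86 | 2 | $5\eta$ |
| $3$ | $(5,5,5)$ | 75 | 0 | $6\eta$ |

For a probability vector $\mu$ on the types, put

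$$\bar N(\mu)=\sum_t\mu_tN_t,\qquad \bar D(\mu)=\sum_t\mu_tD_t,\qquad \bar c(\mu)=\sum_t\mu_tc_t .$$

Our program has a vector $v_e$ for each edge and a probability vector $\mu^i$ for each vertex.

$$
\begin{array}{lll}
\textit{(SDP-Edge)} & \text{Minimize}\quad \frac12\sum_{i\in V}\bar c(\mu^i) & \\[2pt]
& \text{subject to:} & \\
& \quad N(u^i)=\bar N(\mu^i) & \text{for } i\in V\\
& \quad D(u^i)=\bar D(\mu^i) & \text{for } i\in V
\end{array}
$$

The constraints are linear in the $\mu^i$ and in the Gram matrix of the $v_e$, so this is a semidefinite program. The prices are chosen so that its objective function bounds the loss of the rounding procedure.

**Algorithm $A_{edge}$ :**

1. Use Lemma 2.1 to make the graph 3-regular and free of loops.
2. Solve *(SDP-Edge)* and apply *Round* to the resulting vectors.
3. Convert the assignment into one for the original graph.

**Theorem 3.1** *On unweighted signed graphs of maximal degree 3, and in particular for Max-Cut on unweighted graphs of maximal degree 3, $A_{edge}$ runs in polynomial time and has an expected approximation ratio of at least $0.953$.*

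**Proof :** By Lemma 2.1 we may assume that $G$ is as above. We first bound the optimum of the program, and then compare its objective function with (2), one vertex at a time.

**Lemma 3.2** *The program (SDP-Edge) has a feasible solution of value at most $m-(1-\eta)Opt(G)$.*

**Proof :** Let $x$ be the assignment of Lemma 2.2, and let $M$ be its matching of violated edges. Put $k=|M|=m-Opt(G)$. Call the $2k$ endpoints of $M$ *covered*. Define

$$\ell_e=\begin{cases}0&\text{if } e\in M,\\ 5&\text{if } e\notin M \text{ and } e \text{ has a covered endpoint},\\ 6&\text{otherwise.}\end{cases}$$

Let $v_e$ be the one dimensional vector $\ell_es_{ie}x_i$, where $i$ is an endpoint of $e$. The choice of endpoint is immaterial, since either $e$ is satisfied or $\ell_e=0$. Thus $u^i=x_i(\ell_e,\ell_f,\ell_h)$.

Up to order and a common sign, $u^i$ is the triple of type $*$ if $i$ is covered. Otherwise it is the triple of type $t(i)$, where $t(i)$ is the number of edges from $i$ to covered vertices. Concentrating $\mu^i$ on this type gives a feasible solution.

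Every covered vertex has two edges outside $M$, so the sum of $t(i)$ over the uncovered vertices is at most $4k$. An uncovered vertex has price $(3+t(i))\eta$. Since $3n=2m$, the value of the solution is at most

$$\tfrac12\Big(2k+\eta\big(3(n-2k)+4k\big)\Big)=k+\eta(m-k)=m-(1-\eta)Opt(G).\qquad\square$$

Three vectors of equal length with all angles equal to $\theta$ have $D=(2-2\cos\theta)N$ and $\Theta=3\theta$. The next lemma implies that, for $\theta\le\pi/3$, no other triple with this ratio $D/N$ has a larger $\Theta$. We state it in a form that tolerates small errors.

**Lemma 3.3** *Let $z_1,z_2,z_3$ be nonzero vectors and let $\theta\in[0,\pi/3]$. If $\Theta(z)=3\theta+\gamma$ with $\gamma>0$, then*

$$D(z)-(2-2\cos\theta)N(z)\ \ge\ \frac{4\gamma^2}{9\pi^2}\,\min_{p\ne q}\|z_p\|\,\|z_q\| .$$

**Proof :** Indices are taken modulo 3. Let $r_p=\|z_p\|$, and let $\theta_p$ be the angle between $z_p$ and $z_{p+1}$. Put $\varphi_p=3\theta\cdot\theta_p/\Theta(z)$, so that $0\le\varphi_p\le\theta_p$ and $\sum_p\varphi_p=3\theta$. We claim that

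$$\sum_pr_pr_{p+1}\cos\varphi_p\le N(z)\cos\theta. \tag{3}$$

For $\theta=\pi/3$ this is Wolstenholme's inequality. To prove it in general, define $\zeta\in\mathbb C^3$ by

$$\zeta_1=r_1,\qquad\zeta_2=r_2e^{\mathrm i(\varphi_1-\theta)},\qquad\zeta_3=r_3e^{\mathrm i(\varphi_1+\varphi_2-2\theta)} .$$

Then $e^{\mathrm i\theta}\,\overline{\zeta_p}\,\zeta_{p+1}=r_pr_{p+1}e^{\mathrm i\varphi_p}$ for all three values of $p$. So the left side of (3) is $\mathrm{Re}(e^{\mathrm i\theta}\zeta^*P\zeta)$, where $P$ is the cyclic shift. The matrix $P$ is unitary, and its eigenvalues are the cube roots of unity. Therefore the left side is at most $\|\zeta\|^2$ times the largest of $\cos\theta$ and $\cos(\theta\pm2\pi/3)$. For $\theta\in[0,\pi/3]$ the largest is $\cos\theta$, which proves (3).

Since $D(z)=2N(z)-2\sum_pr_pr_{p+1}\cos\theta_p$, inequality (3) gives

$$D(z)-(2-2\cos\theta)N(z)\ \ge\ 2\sum_pr_pr_{p+1}(\cos\varphi_p-\cos\theta_p).$$

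As $0\le\varphi_p\le\theta_p\le\pi$, we have

$$\cos\varphi_p-\cos\theta_p=2\sin\frac{\theta_p+\varphi_p}2\,\sin\frac{\theta_p-\varphi_p}2\ \ge\ 2\sin^2\frac{\theta_p-\varphi_p}2\ \ge\ \frac{2(\theta_p-\varphi_p)^2}{\pi^2}.$$

The three differences $\theta_p-\varphi_p$ sum to $\gamma$, so one of them is at least $\gamma/3$. The lemma follows. $\square$

Every type has $0\le D_t\le N_t$. Hence for every probability vector $\mu$ there is a unique angle $\theta(\mu)\in[0,\pi/3]$ with $2-2\cos\theta(\mu)=\bar D(\mu)/\bar N(\mu)$.

**Lemma 3.4** *For every probability vector $\mu$ on the types, $3\theta(\mu)/\pi\le\bar c(\mu)$.*

**Proof :** Write $\theta=\theta(\mu)$, $F=3\theta/\pi$ and $\lambda=2-2\cos\theta$. If $\lambda=1$ then $\mu$ is concentrated on type $*$, and both sides equal 1. So assume that $\lambda<1$, and hence $F<1$. Define

$$K=\frac{1-F}{1-\lambda},\qquad H=\lambda K,\qquad\text{so that}\quad K=1-F+H .$$

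We will show that every type $t$ satisfies

$$F+\frac K{50}\,(D_t-\lambda N_t)\le c_t . \tag{4}$$

Averaging (4) according to $\mu$ proves the lemma, because $\bar D(\mu)=\lambda\bar N(\mu)$.

For $t=*$, (4) holds with equality. For the other types we substitute $\lambda K=H$ and $K=1-F+H$. Then (4) takes the form

$$AF-BH\le C, \tag{5}$$

with the following constants. The last two columns are used below.

| $t$ | $A$ | $B$ | $C$ | $(A+C)^2$ | $1.096\cdot4BC$ |
|---|---|---|---|---|---|
| 0 | $1$ | $2.16$ | $3\eta=0.1404$ | $<1.301$ | $>1.329$ |
| 1 | $0.96$ | $1.9$ | $4\eta-0.04=0.1472$ | $<1.2259$ | $>1.2261$ |
| 2 | $0.96$ | $1.68$ | $5\eta-0.04=0.194$ | $<1.332$ | $>1.428$ |
| 3 | $1$ | $1.5$ | $6\eta=0.2808$ | $<1.641$ | $>1.846$ |

We need a lower bound on $H$. Let $J$ be the set of positive integers coprime to 6, and let

$$\beta=\sum_{j\in J}\frac1{j^2}=\frac89\cdot\frac{\pi^2}8=\frac{\pi^2}9>1.096 .$$

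By Euler's product $\cos(\pi y/2)=\prod_{j\text{ odd}}(1-y^2/j^2)$,

$$1-\lambda=2\cos\theta-1=\frac{\cos(3\theta/2)}{\cos(\theta/2)}=\frac{\cos(\pi F/2)}{\cos(\pi F/6)}=\prod_{j\in J}\Big(1-\frac{F^2}{j^2}\Big).$$

Keep the factor $j=1$, and apply $\prod(1-y_j)^{-1}\ge1+\sum y_j$ to the others. This gives

$$\frac1{1-\lambda}\ge\frac{1+(\beta-1)F^2}{1-F^2},\qquad\text{that is,}\qquad\frac\lambda{1-\lambda}\ge\frac{\beta F^2}{1-F^2}.$$

Multiplying by $1-F$, we obtain $H\ge\beta F^2/(1+F)$.

Thus (5) follows from $(AF-C)(1+F)\le\beta BF^2$, which is the inequality

$$(\beta B-A)F^2-(A-C)F+C\ge0 .$$

This quadratic has a positive constant term, and its discriminant is $(A+C)^2-4\beta BC$. By the table, the discriminant is negative in all four cases. $\square$

**Corollary 3.5** *The solution found in step 2 of $A_{edge}$ satisfies, for every vertex $i$,*

$$\frac{\Theta(\hat u^i)}{2\pi}\le\frac12\bar c(\mu^i)+3\sqrt\tau .$$

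**Proof :** Write $z=\hat u^i$, $\mu=\mu^i$ and $\theta=\theta(\mu)$. Passing from $u^i$ to $\hat u^i$ adds $3\tau^2$ to $N$ and $6\tau^2$ to $D$, and the constraints hold up to $\tau^2$. Hence

$$\bar N(\mu)\le N(z)\le109,\qquad D(z)\le\bar D(\mu)+7\tau^2 .$$

In particular, $D(z)-(2-2\cos\theta)N(z)\le7\tau^2$.

Let $r_1\ge r_2\ge r_3\ge\tau$ be the lengths of the three vectors. Every type has $N_t-D_t/2\ge25$, so

$$3r_1r_2\ge\sum_{p<q}\langle z_p,z_q\rangle=N(z)-D(z)/2\ge24 .$$

As $r_1\le11$, we get $r_2\ge1/2$. So the product of any two of the lengths is at least $\tau/2$.

If $\Theta(z)=3\theta+\gamma$ with $\gamma>0$, then Lemma 3.3 gives $\frac{4\gamma^2}{9\pi^2}\cdot\frac\tau2\le7\tau^2$, and hence $\gamma/\pi\le6\sqrt\tau$. In all cases, therefore, $\Theta(z)/\pi\le3\theta/\pi+6\sqrt\tau$. Now apply Lemma 3.4. $\square$

By (2), Corollary 3.5 and Lemma 3.2, the expected number of violated edges is at most

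$$m-(1-\eta)Opt(G)+\tau^2+3n\sqrt\tau .$$

Lemma 2.2 gives $Opt(G)\ge m-n/2=n$, so the last two terms add up to less than $10^{-4}Opt(G)$. The expected number of satisfied edges is thus at least

$$(1-0.0468-0.0001)\,Opt(G)>0.953\,Opt(G).$$

Theorem 3.1 follows. $\square$

### 3.2 Max-Cut on weighted graphs of maximal degree 3

The count in Lemma 3.2 charges each violated edge for the edges around it. This fails when those edges have much larger weights. For weighted graphs we therefore give all satisfied edges the same magnitude, and analyze each pair of adjacent edges separately.

Let $G$ be a reduced graph with at least one edge, scaled so that $\sum_ew_e=1$. We use the following program.

$$
\begin{array}{lll}
\textit{(SDP-Weight)} & \text{Maximize}\quad \sum_{e\in E}w_e\|v_e\|^2 & \\[2pt]
& \text{subject to:} & \\
& \quad \|v_e\|^2\le1 & \text{for } e\in E\\
& \quad \langle s_{ie}v_e,s_{if}v_f\rangle=\|v_e\|^2+\|v_f\|^2-1 & \text{for all } i \text{ and edges } e\ne f \text{ at } i\\
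& \quad \langle s_{ie}v_e,s_{if}v_f\rangle\ge0 & \text{for all } i \text{ and edges } e\ne f \text{ at } i
\end{array}
$$

Its optimum is at least $Opt(G)$. To see this, take the assignment $x$ of Lemma 2.2. Set $v_e=0$ if $e$ is violated, and $v_e=s_{ie}x_i$ if $e=ij$ is satisfied. At a vertex $i$ at most one of the numbers $s_{ie}v_e$ is zero and the others equal $x_i$, so all constraints hold.

**Algorithm $A_{weight}$ :**

1. Use Lemma 2.1 to make the graph reduced, and scale its weights.
2. Solve *(SDP-Weight)* and apply *Round* to the resulting vectors.
3. Convert the assignment into one for the original graph.

**Theorem 3.6** *On signed graphs of maximal degree 3 with nonnegative weights, and in particular for weighted Max-Cut on graphs of maximal degree 3, $A_{weight}$ runs in polynomial time and has an expected approximation ratio of at least $0.9415$.*

**Proof :** By Lemma 2.1 we may assume that $G$ is as above. Let $\rho=0.94152$.

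**Lemma 3.7** *For all $\theta\in[0,\pi/2]$ we have $(1-\theta/\pi)(2-\cos\theta)\ge\rho$.*

**Proof :** Let $\psi(\theta)=(\pi-\theta)(2-\cos\theta)$. Since $\rho\pi<2.9579$, it suffices to show that $\psi\ge2.9579$. We have

$$\psi'(\theta)=(\pi-\theta)\sin\theta-2+\cos\theta,\qquad\psi''(\theta)=(\pi-\theta)\cos\theta-2\sin\theta,$$

and $\psi''$ is decreasing on $[0,\pi/2]$. Direct evaluation gives $\psi(0.4)>2.958$, $|\psi'(0.4)|<0.012$ and $\psi''(0.5)>1$.

On $[0,0.5]$ we thus have $\psi''>1$, and so $\psi\ge2.958-0.012^2/2>2.9579$. It also follows that $\psi'(0.5)>0$. As $\psi'$ is concave, on $[0.5,\pi/2]$ it can only change sign from positive to negative. So the minimum of $\psi$ on that interval is attained at an endpoint, and $\psi(\pi/2)=\pi$. $\square$

**Lemma 3.8** *The solution found in step 2 of $A_{weight}$ satisfies, for every two distinct edges $e,f$ at a vertex $i$,*

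$$1-\frac{\theta^i_{ef}}\pi\ \ge\ \frac{\rho}{1+3\tau^2}\cdot\frac{\|v_e\|^2+\|v_f\|^2}2 .$$

**Proof :** Put $\theta=\theta^i_{ef}$, $q=(\|v_e\|^2+\|v_f\|^2)/2$ and $I=\langle s_{ie}v_e,s_{if}v_f\rangle$. The constraints give $|I-(2q-1)|\le\tau^2$ and $I\ge-\tau^2$. We also have $\cos\theta=I/(\|\hat v_e\|\|\hat v_f\|)$ and $(\|\hat v_e\|^2+\|\hat v_f\|^2)/2=q+\tau^2$.

**Case 1 :** $I\ge0$. Then $\theta\le\pi/2$. By the inequality of arithmetic and geometric means, $\cos\theta\ge I/(q+\tau^2)$. Hence

$$2-\cos\theta\le\frac{2q+2\tau^2-I}{q+\tau^2}\le\frac{1+3\tau^2}{q+\tau^2},$$

and the claim follows from Lemma 3.7.

**Case 2 :** $I<0$. Then $1/2-\tau^2\le q\le(1+\tau^2)/2$. So one of $\hat v_e,\hat v_f$ has length at least $1/2$, and the other has length at least $\tau$. It follows that $\cos\theta\ge-2\tau$, and therefore $1-\theta/\pi\ge1/2-\tau\ge\rho q$. $\square$

Every edge has two endpoints, so (1) gives

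$$\sum_{i,\{e,f\}}a^i_{ef}=\sum_ew_e=1,\qquad\sum_{i,\{e,f\}}a^i_{ef}\,\frac{\|v_e\|^2+\|v_f\|^2}2=\sum_ew_e\|v_e\|^2 .$$

By Lemmas 2.3 and 3.8, the expected value of the assignment is at least

$$\sum_{i,\{e,f\}}a^i_{ef}\Big(1-\frac{\theta^i_{ef}}\pi\Big)\ \ge\ \frac\rho{1+3\tau^2}\sum_ew_e\|v_e\|^2\ \ge\ \frac{\rho\,(Opt(G)-\tau^2)}{1+3\tau^2}.$$

A uniformly random assignment shows that $Opt(G)\ge1/2$, so the last expression exceeds $0.9415\,Opt(G)$. Theorem 3.6 follows. $\square$
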